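# A UNIFORM RADIUS OF SUPERLINEAR CONVERGENCE UNDER DEPENDENT CONSTRAINTS, FOR MOST LINEAR PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method (sequential quadratic programming) and an interior variant for variational inequalities and nonlinear programs in $n$ variables. Each step solves a linearized complementarity problem. The operator has a Lipschitz Jacobian, and the constraints have Lipschitz Hessians and satisfy the Mangasarian–Fromovitz condition. The constraints may be nonconvex, dependent or nearly dependent, and they are never perturbed. We prove that, outside a set of linear terms of measure $p$, both methods converge with R-order at least $\sqrt2$ from a neighborhood of radius $(p/\Gamma^n)^{O(1)}$ of every solution in the unit ball. Here $\Gamma$ bounds only the dimensions, the size and smoothness of the data, and the Mangasarian–Fromovitz constant. No rank, strict complementarity or second-order condition is assumed. Nonconvex examples show that neither the order $\sqrt2$ nor the exponential dependence on $n$ can be improved.

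**AMS(MOS) subject classifications.** 90C33, 90C30, 90C55, 90C31

## 1. Introduction.

Let $\Phi:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ be smooth, and let $q\in\mathbb R^n$. Our subject is the mixed complementarity problem

$$f(z,\lambda)=0,\qquad y=-g(z),\qquad(\lambda,y)\ge0,\qquad\lambda^Ty=0,\tag{1}$$

where

$$f(z,\lambda)=\Phi(z)+q+Dg(z)^T\lambda.\tag{2}$$

This is the Karush–Kuhn–Tucker (KKT) system of the variational inequality for $\Phi+q$ over $\mathcal C=\{z\mid g(z)\le0\}$. When $\Phi=\nabla\phi$, it is the KKT system of

$$\min_z\ \phi(z)+q^Tz\quad\text{subject to}\quad g(z)\le0.\tag{3}$$

The classical theory of Newton's method for (1) requires a unique multiplier (Josephy [14], Bonnans [2]). Ralph and Wright [20] showed that, for monotone problems, an interior-point method converges superlinearly with no rank condition on the active gradients. They assume instead a Slater point, strict complementarity and a second-order condition. Under such assumptions a step of sequential quadratic programming (SQP) can fail to contract superlinearly (Wright [23]). Superlinear convergence has been recovered by stabilizing the subproblem [23, 11, 7], by recomputing the multiplier [8], and by keeping quadratic terms in the constraints [1]. See [13] for a full account, and [15, 18] for recent results on other kinds of degeneracy.

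Two questions remain. Given a constraint system with built-in dependencies, is it usual or exceptional for the unmodified Newton method to be slowed by them? And how close to the solution must one be before fast convergence starts? The constants in the analysis of [20] depend on nonzero singular values of submatrices of the active Jacobian, and on the smallest inactive slack. Both can be arbitrarily small for data of moderate size.

We answer both questions for an arbitrary fixed constraint system and most vectors $q$, under the smoothness and Mangasarian–Fromovitz assumptions of Section 2.2. Outside a set of $q$ of measure $p$, Newton's method converges with R-order at least $\sqrt2$ once the distance to a solution in the unit ball and the residual of (1) sum to at most

$$\delta_*=(p/\Gamma^n)^c,\tag{4}$$

where $c$ is an absolute constant. No singular value, slack or modulus of convexity appears in (4). For monotone problems over a bounded convex set with a Slater point, this gives a global bound: polynomially many function evaluations, followed by $\lceil2\log_2\log(1/\epsilon)\rceil$ Newton steps.

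The result also holds for an interior method that linearizes $f$ and $g$ but keeps the equations $\lambda_iy_i=\mu$. The affine-scaling step of [20] linearizes these equations too, and it has no uniform threshold for superlinear reduction of $\mu$. To see this, minimize $qz$, with any $q>0$, subject to $z\ge0$ and $z\ge-a$. At the central point $z=a$ the affine-scaling direction is $\Delta z=-6a/5$. Thus $\mu$ falls by a factor of at most six, however small $a>0$ may be.

Earlier genericity theorems are qualitative. Spingarn and Rockafellar [22] perturb the constraints as well as the objective, which destroys the dependencies. Perturbations of the objective alone are treated by Drusvyatskiy and Lewis [5], who prove generic strict complementarity for convex problems, and by Drusvyatskiy, Ioffe and Lewis [4], who obtain generic second-order conditions for semialgebraic ones. Generic objectives over degenerate spectrahedra are used in [12]. The smoothed analyses [6, 21] are quantitative, but concern linear programs whose constraints are perturbed. Independence of the reduced Hessian from the multiplier, which we show to be generic, has been derived from rank conditions [3]. We know of no earlier bound like (4) for unperturbed nonlinear constraints.

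Our proof borrows Minty's parametrization of a monotone graph [17], Yomdin's use of Taylor polynomials and algebraic covering bounds in Sard's theorem [24, 25], and a Glaeser-type inequality of the kind studied by Ghisi and Gobbino [10]. We prove the versions that we need.

## 2. The Algorithm.

This section gives the notation, the assumptions, the method and the main results.

### 2.1. Notation and Terminology.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $\|\cdot\|$ for the operator norm, and $e$ for the vector of ones. For an index set $B$, the vector $g_B$ has components $g_i$, $i\in B$, and $\sigma_{\min}(Dg_B)$ is the least value of $|Dg_B^Tw|$ over unit vectors $w$. Conditions on an empty index set or a zero-dimensional space are void. The letter $c$, and constants implied by $O(\cdot)$, are absolute.

We call $z^*$ a *solution* if it satisfies (1) with some multiplier. For $\lambda\ge0$, the residual of (1) is

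$$R(z,\lambda)=|f(z,\lambda)|+|\min(\lambda,-g(z))|.\tag{5}$$

### 2.2. Assumptions.

Fix $\Gamma\ge\max(2,n,m)$. The first assumption is a quantitative form of the smoothness required in [20].

**Assumption 1.** On the ball $|z|\le2$, the map $\Phi$ is $C^1$ and each $g_i$ is $C^2$. The norms of $\Phi$, $D\Phi$, $g_i$, $\nabla g_i$ and $D^2g_i$, and the Lipschitz constants of $D\Phi$ and $D^2g_i$, are at most $\Gamma$ there.

The second is a quantitative Mangasarian–Fromovitz condition.

**Assumption 2.** For each $z\in\mathcal C$ with $|z|\le1$, there is a vector $u$ such that

$$|u|\le2,\qquad g(z)+Dg(z)u\le-e/\Gamma.\tag{6}$$

If the $g_i$ are convex and $g(\bar z)\le-e/\Gamma$ for some $|\bar z|\le1$, one can take $u=\bar z-z$. Neither assumption restricts the dependence among the constraint gradients beyond (6).

### 2.3. The Algorithm.

Given $(z,\lambda)$ and $\mu^+\ge0$, the next iterate $(z^+,\lambda^+,y^+)$, with $\Delta z=z^+-z$, is a solution of

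$$\Phi(z)+q+D_zf(z,\lambda)\Delta z+Dg(z)^T\lambda^+=0,\tag{7a}$$

$$y^++g(z)+Dg(z)\Delta z=0,\tag{7b}$$

$$(\lambda^+,y^+)\ge0,\qquad\lambda_i^+y_i^+=\mu^+\quad(i=1,\dots,m).\tag{7c}$$

The method is as follows.

> **given** $z^0$, $\lambda^0\ge0$ and $\mu_0\ge0$;
>
> **for** $k=0,1,2,\dots$
>
> - choose $\mu_{k+1}\in[0,\mu_k^{\sqrt2}]$;
> - solve (7) with $(z,\lambda,\mu^+)=(z^k,\lambda^k,\mu_{k+1})$, taking a solution with least $|\Delta z|$;
> - set $(z^{k+1},\lambda^{k+1},y^{k+1})=(z^+,\lambda^+,y^+)$;
>
> **end for.**

If several multipliers are available, any one may be used. With $\mu_k\equiv0$ this is the Josephy–Newton method, which for (3) is SQP with exact Hessians. With $\mu_k>0$ it is an infeasible interior method whose iterates are central points of the linearized problems. The rule of least $|\Delta z|$ is the usual way to exclude remote solutions of a nonconvex subproblem.

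### 2.4. Convergence of the Algorithm.

**Theorem 2.1.** *Suppose that Assumptions 1 and 2 hold. Let $p\in(0,1)$, and define $\delta_*$ by (4) with a sufficiently large absolute constant $c$. There is a set $\mathcal Q\subset\mathbb R^n$ of Lebesgue measure at most $p$ such that the following statements hold for every $q\notin\mathcal Q$ with $|q|\le\Gamma$ and every solution $z^*$ with $|z^*|\le1$.*

*(i) There is a strictly complementary multiplier. The two-sided projection of $D_zf(z^*,\lambda)$ onto the kernel of the active constraint Jacobian is invertible and is the same for all multipliers $\lambda$.*

*(ii) If $\lambda\ge0$ and $|z-z^*|+R(z,\lambda)\le\delta_*$, then $|z-z^*|\le\delta_*^{-1}R(z,\lambda)^{2/3}$.*

*(iii) If $|z^0-z^*|+R(z^0,\lambda^0)+\mu_0\le\delta\le\delta_*$, then the algorithm is well defined and*

$$|z^k-z^*|+R(z^k,\lambda^k)\le\delta^{(\sqrt2)^k/4},\qquad k=0,1,2,\dots.$$

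Suppose that $q$ is random, with $|q|\le\Gamma$ and density at most $\sigma^{-n}$, where $\sigma\le1$. Replacing $p$ by $p\sigma^n$, we find that $O(n\log(\Gamma/\sigma)+\log(1/p))$ correct bits suffice to start superlinear convergence, with probability at least $1-p$.

Letting $p\to0$ shows that (i) holds for almost every $q$. Thus Assumptions 4 and 6 of [20] are generic for fixed constraints. The constant rank condition removed in [20] is not: it fails for an open set of $q$ in the proof of Theorem 5.1.

For monotone problems, a small residual is enough.

**Corollary 2.2.** *In the setting of Theorem 2.1, suppose also that $\Phi$ is monotone, the $g_i$ are convex, $\mathcal C$ lies in the unit ball, and $g(\bar z)\le-e/\Gamma$ for some $\bar z$. Let $q\notin\mathcal Q$ and $|q|\le\Gamma$. Then the solution $z^*$ is unique, and part (iii) holds for any choice of solution of (7).*

*For an absolute constant $c'$, every start with $|z^0|\le2$ and $R(z^0,\lambda^0)+\mu_0\le\delta_*^{c'}$ satisfies the hypothesis of (iii) with $\delta=\delta_*$. Such a start can be found with $(n+m)^{O(1)}\log(\Gamma/p)$ evaluations of $\Phi$, $g$ and $Dg$. For $\epsilon\le1/3$, a further $\lceil2\log_2\log(1/\epsilon)\rceil$ steps bring the error and the residual below $\epsilon$.*

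Theorem 2.1 also applies to problems with no constraint qualification, through the elastic form of (3):

$$\min_{z,t}\ \phi(z)+q^Tz+q_0t\quad\text{subject to}\quad g(z)\le te,\quad t\ge0.$$

Here (6) holds with $u=(0,1)$. Each KKT point of (3) having a multiplier with $|\lambda|_1\le q_0$ gives a solution with $t=0$. For most $(q,q_0)$, the theorem therefore covers $\ell_\infty$-penalty SQP [9] near all such points in the unit ball. This includes dependent equality constraints, written as pairs of inequalities, and complementarity constraints.

## 3. A Well-Conditioned Basis for Most Linear Terms.

We show that, for most $q$, every basic multiplier describes a well-conditioned problem. We also show that any other constraint with a small value agrees closely, to second order along the manifold $g_B=0$, with a combination of the basic ones.

Suppose that $g_B(z)=0$ and that $Dg_B(z)$ has full row rank. Let $P$ be the orthogonal projector onto $T=\ker Dg_B(z)$. For each $i$, define a vector $w_i$ and a *reduced constraint* $\hat g_i$ by

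$$\nabla g_i(z)=Dg_B(z)^Tw_i+P\nabla g_i(z),\qquad\hat g_i(\cdot)=g_i(\cdot)-w_i^Tg_B(\cdot).\tag{8}$$

The vector $w_i$ is held fixed when $\hat g_i$ is differentiated. Thus $\hat g_i(z)=g_i(z)$ and $\nabla\hat g_i(z)\in T$.

**Theorem 3.1.** *Suppose that Assumption 1 holds, and let $p\in(0,1)$. There are a set $\mathcal Q$ of measure at most $p$ and a number $K$, with $\Gamma\le K\le(\Gamma^n/p)^{O(1)}$, that have the following property. Let $q\notin\mathcal Q$ and $|z|\le1$. Let $g_B(z)=0$, with $Dg_B(z)$ of full row rank. Let $f(z,\lambda)=0$, where $\lambda$ vanishes outside $B$ and has entries in $[0,4\Gamma^2]$. Then*

*(a) $\sigma_{\min}(Dg_B(z))\ge1/K$;*

*(b) $\lambda_i\ge1/K$ for $i\in B$;*

*(c) $|PD_zf(z,\lambda)h|\ge|h|/K$ for $h\in T$;*

*(d) for $i=1,\dots,m$,*

$$|\nabla\hat g_i(z)|\le K|g_i(z)|^{2/3},\qquad\|PD^2\hat g_i(z)P\|\le K|g_i(z)|^{1/3}.\tag{9}$$

There are at most $(m+1)^n\le\Gamma^{2n}$ possible sets $B$, so we can treat them one at a time. Fix $B$, with $b\le n$ elements, and put

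$$\Sigma=\{z\mid|z|<2,\ g_B(z)=0,\ \operatorname{rank}Dg_B(z)=b\},\qquad\mathcal L=[0,4\Gamma^2]^b.$$

The set $\Sigma$ is a $C^2$ manifold of dimension $n-b$. On $\Sigma\times\mathcal L$ define

$$v(z,\lambda)=Dg_B(z)^T\lambda,\qquad\mathbf q(z,\lambda)=-\Phi(z)-v(z,\lambda).$$

We must bound the volume of the image under $\mathbf q$ of the points where one of (a)–(d) fails. Let $\mathfrak m$ be surface measure on $\Sigma$ weighted by $J=(\det Dg_BDg_B^T)^{1/2}$. Let the columns of $Z$ be an orthonormal basis of $T$.

**Lemma 3.2.** *For $0<\delta\le1$, the set $\Sigma\times\mathcal L$ can be divided into at most $\Gamma^{O(n)}\delta^{-n}$ pieces, on each of which $z$ and $v$ vary by at most $\delta$. Moreover, $\mathfrak m(\Sigma)\le\Gamma^{O(n)}$, and every Borel set $E\subset\Sigma\times\mathcal L$ satisfies*

$$\operatorname{vol}\mathbf q(E)\le\int_E|\det(Z^TD_zf\,Z)|\,d\mathfrak m\,d\lambda.\tag{10}$$

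*Proof.* For $\lambda\in\mathcal L$, the Hessian of $\lambda^Tg_B$ has norm at most $\kappa=4\Gamma^4$. This function vanishes at any two points $z,z'\in\Sigma$, so $|v^T(z'-z)|\le\frac\kappa2|z'-z|^2$. The same holds for $v'=v(z',\lambda')$. Hence the map $x=3\kappa z+v$ satisfies

$$|x-x'|^2\ge3\kappa^2|z-z'|^2+|v-v'|^2.$$

In particular, $x$ is injective on $\Sigma\times\mathcal L$. Its image lies in a ball of radius $\Gamma^{O(1)}$. Dividing this ball into cells of diameter at most $\delta$ proves the first claim.

For a $C^1$ map $\Psi$, the derivative of $(z,\lambda)\mapsto\Psi(z)+v(z,\lambda)$ is block triangular with respect to $T\oplus T^\perp$. Its Jacobian is

$$J(z)\,\Big|\det Z^T\Big(D\Psi+\sum_{i\in B}\lambda_iD^2g_i\Big)Z\Big|.$$

For $\Psi(z)=3\kappa z$ this is at least $J(z)$. The area formula and injectivity then bound $\mathfrak m(\Sigma)$. For $\Psi=\Phi$, the area formula gives (10). ∎

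The next lemma is a standard covering estimate (cf. [25]). We include its proof to make the dependence on dimension explicit.

**Lemma 3.3.** *Let $W\subset\mathbb R^N$ be a real algebraic set of dimension at most $\ell$, defined by equations of degree at most two. For $0<\eta\le1$, the set $W\cap[-1,1]^N$ can be covered by $33^N\eta^{-\ell}$ cubes of side $\eta$.*

*Proof.* The projection of $W$ onto any $\ell+1$ coordinates has measure zero. We can therefore translate a grid of mesh $\eta$ so that its flats of codimension greater than $\ell$ miss $W$.

For each closed grid cube meeting $W\cap[-1,1]^N$, choose a face of least dimension that meets $W$. Its relative boundary misses $W$. The face therefore contains a whole connected component of the intersection of $W$ with the flat that it spans.

Each such intersection has at most $3^N$ components, by Milnor's bound [16, Theorem 2]. There are at most $\binom Nj(5/\eta)^j$ relevant flats of codimension $j$, and a face of that codimension belongs to $2^j$ cubes. Summing over $j\le\ell$ gives the result. ∎

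We can now show that a nearly dependent basis occurs for few $q$. The exponent in the estimate does not depend on $n$.

**Lemma 3.4.** *For $0<t\le1$, the image under $\mathbf q$ of the points with $|z|\le1$ and $\sigma_{\min}(Dg_B(z))\le t$ has volume at most $\Gamma^{O(n)}t^{1/3}$.*

*Proof.* By dyadic summation, it suffices to obtain the bound $\Gamma^{O(n)}\theta^{1/3}$ for the points with $\theta\le\sigma_{\min}\le2\theta$. We may suppose that $\theta\le\Gamma^{-c}$ for a large $c$, since otherwise the bound is trivial.

Apply Lemma 3.2 with $\delta=\theta^{2/3}/\Gamma^4$. Fix a piece containing such a point $(z_0,\lambda_0)$, and let $v_0=v(z_0,\lambda_0)$. Let $G$ be the second-order Taylor polynomial of $g_B$ at $z_0$, plus a constant vector of norm at most $\delta^3$. By Sard's theorem we can choose this vector so that zero is a regular value of $G$. For $j\in B$, the set

$$W_j=\{(z',\lambda',v')\mid G(z')=0,\ \lambda'_j=0,\ v'=DG(z')^T\lambda'\}$$

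is defined by quadratic equations. Its dimension is at most $(n-b)+(b-1)=n-1$.

Consider any point $(z,\lambda)$ of the piece with $\theta\le\sigma_{\min}(Dg_B(z))\le2\theta$. Taylor's theorem gives

$$|G(z)|\le2\Gamma^2\delta^3\le\frac{\theta^2}{16\Gamma^2},\qquad\|DG(z)-Dg_B(z)\|\le\Gamma^2\delta^2\le\frac\theta2.$$

The pseudoinverse $DG(z)^\dagger$ thus has norm at most $2/\theta$, and $DG$ is $\Gamma^2$-Lipschitz. It follows that $\xi\mapsto\xi-DG(z)^\dagger G(\xi)$ is a contraction of the ball of radius $\theta/(4\Gamma^2)$ about $z$ in $z+\operatorname{ran}DG(z)^T$ into itself. Its fixed point $z'$ satisfies $G(z')=0$ and $|z'-z|\le\theta$.

Choose a unit vector $w$ with $|Dg_B(z)^Tw|\le2\theta$, and an index $j$ that maximizes $|w_j|$. Set

$$\lambda'=\lambda-(\lambda_j/w_j)w,\qquad v'=DG(z')^T\lambda'.$$

Then $(z',\lambda',v')\in W_j$, the entries of $\lambda'$ have magnitude at most $8\Gamma^2$, and $|v'-v|\le\Gamma^{O(1)}\theta$. Since $\theta$ is small, the point

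$$\Big(\frac{z'-z_0}{2\delta},\ \frac{\lambda'}{8\Gamma^2},\ \frac{v'-v_0}{2\delta}\Big)$$

lies in $[-1,1]^{2n+b}$.

Apply Lemma 3.3 to each $W_j$ in these coordinates, with $\eta=\theta/\delta$. The pairs $(z,v)$ under consideration are covered by $\Gamma^{O(n)}(\delta/\theta)^{n-1}$ sets of diameter $\Gamma^{O(1)}\theta$. So are the corresponding vectors $-\Phi(z)-v$, whose volume is therefore at most $\Gamma^{O(n)}\delta^{n-1}\theta$. Summing over the pieces gives $\Gamma^{O(n)}\theta/\delta=\Gamma^{O(n)}\theta^{1/3}$. ∎

For (d), we use the fact that at most points a small function has small derivatives (cf. [10]).

**Lemma 3.5.** *Let $\varphi$ be defined on the ball $|\xi|\le2$ in $\mathbb R^\ell$. Suppose that $|\varphi|$, $|\nabla\varphi|$, $\|D^2\varphi\|$ and the Lipschitz constant of $D^2\varphi$ are at most one. Put*

$$\rho=\max\big(|\varphi|^{1/3},|\nabla\varphi|^{1/2},\|D^2\varphi\|\big).$$

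*For $0<\eta<1$, the set $E=\{\xi\mid|\xi|\le1,\ |\varphi(\xi)|<\eta\rho(\xi)^3\}$ occupies a fraction at most $2^{O(\ell)}\sqrt\eta$ of the unit ball.*

*Proof.* Let $\xi_0\in E$, and put $\rho_0=\rho(\xi_0)\in(0,1]$. On the ball $U$ of radius $\rho_0/4$ about $\xi_0$, Taylor's theorem gives $\rho\le2\rho_0$.

Either $|\nabla\varphi(\xi_0)|=\rho_0^2$ or $\|D^2\varphi(\xi_0)\|=\rho_0$. Hence there is a unit vector $a$ such that $|\partial_a\varphi|\ge\rho_0^2/2$ throughout $U$, or $|\partial_a^2\varphi|\ge\rho_0/2$ throughout $U$. In both cases, the set where $|\varphi|\le8\eta\rho_0^3$ meets each chord parallel to $a$ in length $O(\sqrt\eta\,\rho_0)$. Thus $E$ occupies a fraction $O(\sqrt{\ell\eta})$ of $U$.

By the Vitali covering lemma, $E$ is covered by such balls $U$ whose concentric fifths are disjoint. Their total volume is at most $10^\ell$ times that of the unit ball. ∎

*Proof of Theorem 3.1.* Let $t\in(0,1)$. The integrand in (10) is at most $\Gamma^{O(n)}$. It is at most $\Gamma^{O(n)}t$ where $Z^TD_zf\,Z$ has a singular value below $t$. By Lemma 3.2, we can therefore ensure (b) and (c), with $t$ in place of $1/K$, by discarding a set of $q$ of volume $\Gamma^{O(n)}t$. Lemma 3.4 does the same for (a), at a cost of $\Gamma^{O(n)}t^{1/3}$.

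It remains to treat (d) on $\Sigma_t=\{z\in\Sigma\mid|z|\le1,\ \sigma_{\min}(Dg_B(z))\ge t\}$, and we may assume $b<n$. Take $r=(t/\Gamma)^c$ with $c$ large. At each $z_0\in\Sigma_t$, the implicit function theorem represents $\Sigma$ as a graph

$$\psi(\xi)=z_0+rZ\xi+\chi(\xi),\qquad|\xi|\le2,$$

where $Z$ is taken at $z_0$, $Z^T\chi=0$ and $\chi(0)=0$. Implicit differentiation gives $\|D\chi\|\le r/2$, and bounds $\|D^2\psi\|$ and its Lipschitz constant by one. The image of the unit ball contains all points of $\Sigma$ within distance $r$ of $z_0$. The singular values of $Dg_B$ change by at most $t/2$ on the chart. The pullback of $\mathfrak m$ therefore has a density that is constant to within a factor $2^{O(n)}$.

Choose the centers $z_0$ to form a maximal $r$-separated subset of $\Sigma_t$. The images of the unit balls cover $\Sigma_t$, and the images of the balls $|\xi|<1/4$ are disjoint. Apply Lemma 3.5 to each function $g_i\circ\psi/(8\Gamma)$, with $\eta=t$. Summing over charts and indices, the exceptional points have $\mathfrak m$-measure at most

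$$m\,2^{O(n)}\sqrt t\;\mathfrak m(\Sigma)\le\Gamma^{O(n)}\sqrt t.$$

By (10), they account for a set of $q$ of volume $\Gamma^{O(n)}\sqrt t$.

At each remaining point $z=\psi(\xi)$,

$$|D(g_i\circ\psi)|\le8\Gamma(|g_i(z)|/t)^{2/3},\qquad\|D^2(g_i\circ\psi)\|\le8\Gamma(|g_i(z)|/t)^{1/3}.$$

Since $g_i\circ\psi=\hat g_i\circ\psi$, these derivatives equal

$$\nabla\hat g_i^TD\psi\qquad\text{and}\qquad D\psi^TD^2\hat g_i\,D\psi+\nabla\hat g_i^TD^2\psi.$$

Now $\nabla\hat g_i(z)\in T=\operatorname{ran}D\psi$, the singular values of $D\psi$ are at least $r/2$, and $|g_i|\le\Gamma$. Hence (9) holds with the constant $(\Gamma/t)^{O(1)}$.

The total volume discarded, over all $B$, is at most $\Gamma^{O(n)}t^{1/3}$. Taking $t$ to be a sufficiently large fixed power of $p/\Gamma^n$ completes the proof. ∎

## 4. A Uniform Estimate for the Newton Step.

Suppose that Assumptions 1 and 2 hold, and take $\mathcal Q$ and $K$ from Theorem 3.1. Fix $q\notin\mathcal Q$ with $|q|\le\Gamma$, and a solution $z^*$ with $|z^*|\le1$. We write $a\lesssim a'$ for $a\le K^{O(1)}a'$. A quantity is *small* if it is at most $K^{-c}$ for a sufficiently large absolute $c$.

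Multiplying (6) by a multiplier $\lambda$ at $z^*$ gives $|\lambda|_1\le4\Gamma^2$. By Carathéodory's theorem, there is a multiplier $\lambda^*$ whose support $B$ indexes independent gradients. Theorem 3.1 applies to it. From now on, $P$, $T$, $w_i$ and $\hat g_i$ are those defined at $z^*$, and we put

$$P^\perp=I-P,\qquad y^*=-g(z^*),\qquad H=D_zf(z^*,\lambda^*).$$

For $\lambda\ge0$ with $|\lambda|_1\le20\Gamma^2$, set $\hat\lambda=\sum_i\lambda_iw_i$ and $\hat g_\lambda=\sum_i\lambda_i\hat g_i$. Then

$$\lambda^Tg=\hat\lambda^Tg_B+\hat g_\lambda.\tag{11}$$

We measure the error of $(z,\lambda)$ by four numbers:

$$d=|z-z^*|,\qquad\nu=|P^\perp(z-z^*)|,\qquad s=\lambda^Ty^*,\qquad\omega=|\hat\lambda-\lambda_B^*|.$$

A superscript $+$ denotes their values at $(z^+,\lambda^+)$. All four can be small while $\lambda$ is far from every exact multiplier, which is why they suit nearly dependent constraints.

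By (a), $|w_i|\lesssim1$. By (9) and Hölder's inequality,

$$\hat g_\lambda(z^*)=-s,\qquad|\nabla\hat g_\lambda(z^*)|\lesssim s^{2/3},\qquad\|PD^2\hat g_\lambda(z^*)P\|\lesssim s^{1/3}.$$

Also $\nabla\hat g_\lambda(z^*)\in T$. Taylor's theorem and the inequality $s^{1/3}d\le s^{2/3}+d^2$ now give

$$
\begin{aligned}
|\hat g_\lambda(z)+s|&\lesssim(s^{2/3}+\nu+d^2)\,d,\\
|P\nabla\hat g_\lambda(z)|&\lesssim s^{2/3}+\nu+d^2,\qquad|P^\perp\nabla\hat g_\lambda(z)|\lesssim d.
\end{aligned}\tag{12}
$$

**Lemma 4.1.** *There is a radius $r_0=K^{-O(1)}$ with the following property. Let $\lambda\ge0$ and $|\lambda|_1\le20\Gamma^2$. Suppose that (7a) and (7b) hold up to errors of norm at most $\gamma$, that $(\lambda^+,y^+)\ge0$, and that $(\lambda^+)^Ty^+\le\gamma$. If $d,s,\omega,d^+,\gamma\le r_0$, then $|\lambda^+|_1\le20\Gamma^2$ and, with $\bar d=d+d^+$,*

$$
\begin{aligned}
d^+&\lesssim\nu+(d+\omega+s^{1/3})\,d+\gamma^{2/3},\\
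\nu^++s^+&\lesssim\bar d^{\,2}+\gamma,\qquad\omega^+\lesssim\bar d+\gamma^{2/3}.
\end{aligned}\tag{13}
$$

*Proof.* Let $u$ satisfy (6) at $z^*$. For small $d$ we have $g(z)+Dg(z)u\le-e/(2\Gamma)$. Multiplying by $\lambda^+$ and using (7b), we get

$$\frac{|\lambda^+|_1}{2\Gamma}\le(\lambda^+)^Ty^++\gamma|\lambda^+|_1+|Dg(z)^T\lambda^+|\,|u-\Delta z|.\tag{14}$$

By (7a), $|Dg(z)^T\lambda^+|$ exceeds $2\Gamma$ by at most a small amount. Hence $|\lambda^+|_1/(4\Gamma)\le5\Gamma$, which is the first claim. In particular, (12) applies with $\lambda^+$ and $s^+$ in place of $\lambda$ and $s$.

Put $A=D^2\hat g_\lambda(z^*)$. By (11) and Taylor's theorem,

$$\|D_zf(z,\lambda)-H-A\|\lesssim d+\omega,\qquad|f(z,\lambda^*)-H(z-z^*)|\lesssim d^2.$$

Substituting in (7a), we obtain

$$\big|H(z^+-z^*)+Dg_B(z)^T(\hat\lambda^+-\lambda_B^*)+\nabla\hat g_{\lambda^+}(z)+A\Delta z\big|\lesssim(d+\omega)\bar d+\gamma.\tag{15}$$

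We have $|y^+-y^*|\lesssim\bar d+\gamma$ and $\sigma_{\min}(Dg_B(z))\ge1/(2K)$. With (12) and (15), these give the preliminary bounds

$$s^+\lesssim\bar d+\gamma,\qquad\omega^+\lesssim\bar d+(s^+)^{2/3}+\gamma.\tag{16}$$

Smallness of $s$ and $\omega$ has not been used so far. By (16) and Theorem 3.1(b), every entry of $\hat\lambda^+$ is at least $1/(2K)$.

Next apply $P$ inside (15). We have

$$\|PDg_B(z)^T\|\lesssim d,\qquad|PA\Delta z|\lesssim s^{1/3}\bar d+\nu+\nu^+.$$

Theorem 3.1(c), (12) and (16) therefore yield

$$d^+\lesssim\nu+\nu^++(s^+)^{2/3}+(d+\omega+s^{1/3})\bar d+\gamma.\tag{17}$$

We bound $\nu^+$ and $s^+$ through complementarity. The rows $B$ of (7b) and Theorem 3.1(a) give

$$\nu^+\lesssim|y_B^+|+\bar d^{\,2}+\gamma.\tag{18}$$

Multiply (7b) by $\lambda^+$ and use (11). Up to an error $\lesssim\gamma$,

$$(\hat\lambda^+)^Ty_B^++s^+=(\lambda^+)^Ty^++\big(\hat g_{\lambda^+}(z)+s^+\big)+\nabla\hat g_{\lambda^+}(z)^T\Delta z.$$

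Because $y_B^+\ge0$ and $\hat\lambda^+\ge e/(2K)$, the estimates (12) imply

$$|y_B^+|+s^+\lesssim\gamma+(s^+)^{2/3}\bar d+\nu\bar d+\bar d^{\,3}+d\nu^+.$$

Insert (18) and absorb the term $d|y_B^+|$ on the left. Absorb the term containing $(s^+)^{2/3}$ by Young's inequality. The result is

$$|y_B^+|+s^+\lesssim\gamma+\nu\bar d+\bar d^{\,3}.\tag{19}$$

Since $\nu\le\bar d$, the last two bounds in (13) follow from (16), (18) and (19).

Finally, $(\nu\bar d)^{2/3}\le\nu+\bar d^{\,2}$, so (19) gives $(s^+)^{2/3}\lesssim\gamma^{2/3}+\nu+\bar d^{\,2}$. Substitute this and the bound on $\nu^+$ in (17). Each term on the right that contains $d^+$ has a small coefficient and can be absorbed. This proves the first bound in (13). ∎

Write $\tau=\sqrt2$. We say that $(z,\lambda)$ has *accuracy $\varepsilon$* if $\lambda\ge0$, $|\lambda|_1\le20\Gamma^2$, and

$$d\le\varepsilon,\qquad\nu+s\le\varepsilon^\tau,\qquad\omega\le\varepsilon^{1/2}.\tag{20}$$

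**Lemma 4.2.** *There is a constant $C=K^{O(1)}$, $C\ge1$, with the following property. Suppose that $(z,\lambda)$ has small accuracy $\varepsilon$ and that $0\le\mu^+\le\varepsilon^{3\tau/2}$. Then (7) has a solution with $d^+\le r_0$, and every such solution has accuracy $C\varepsilon^\tau$. The solutions with least $|\Delta z|$ are among these.*

*Proof.* For a solution with $d^+\le r_0$, apply Lemma 4.1 with $\gamma=m\mu^+$. Since $3/2>\tau$ and $1+\tau/3>\tau$, we obtain $d^+\lesssim\varepsilon^\tau$. Hence $\bar d\lesssim\varepsilon$, and

$$\nu^++s^+\lesssim\varepsilon^2=(\varepsilon^\tau)^\tau,\qquad\omega^+\lesssim\varepsilon\le(\varepsilon^\tau)^{1/2}.$$

This proves the claim about accuracy.

For existence, let $\Pi(x)$ be the minimizer over $\xi$ of

$$\tfrac12|\xi-x|^2-\mu^+\sum_i\log\big(-g_i(z)-\nabla g_i(z)^T(\xi-z)\big).$$

When $\mu^+=0$, let it be the projection of $x$ onto the linearized feasible set. The point $z+u$ satisfies the linearized constraints with margin $1/(2\Gamma)$, so the multipliers of this problem are locally bounded. Passing to the limit in its optimality conditions, and using uniqueness of the minimizer, shows that $\Pi$ is jointly continuous in $(x,z,\mu^+)$. The components $z^+$ of solutions of (7) are exactly the zeros of

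$$N(x)=x-\Pi\big(x-\Phi(z)-q-D_zf(z,\lambda)(x-z)\big).$$

Move $(z,\lambda,\mu^+)$ along the segment to $(z^*,\lambda^*,0)$. The hypotheses of the lemma are preserved, so $N$ never vanishes on the sphere $|x-z^*|=r_0$. At the end of the segment, (13) shows that $z^*$ is the only zero in the ball.

By (9), all gradients active at $z^*$ are orthogonal to $T$. Also $\lambda_B^*>0$. At the end of the segment, and for $x$ near $z^*$, the projection occurring in $N(x)$ therefore coincides with the projection onto $z^*+T$. Thus

$$N(x)=(P^\perp+PH)(x-z^*)$$

near $z^*$, and this matrix is invertible by Theorem 3.1(c). The Brouwer degree of $N$ on the ball is $\pm1$ throughout the homotopy, so a zero exists.

A solution with least $|\Delta z|$ then exists as well, and it has $d^+\le2\varepsilon+C\varepsilon^\tau\le r_0$. ∎

*Proof of Theorem 2.1.* (i) For each active index $i$, (9) gives $\nabla\hat g_i(z^*)=0$ and $PD^2\hat g_i(z^*)P=0$. The kernel of the active Jacobian is thus $T$. By (11), every multiplier satisfies $\hat\lambda=\lambda_B^*$, and hence $PD_zf(z^*,\lambda)P=PHP$. This is invertible on $T$.

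To obtain a strictly complementary multiplier, give each active $i\notin B$ a weight $t>0$ and subtract $tw_i$ from $\lambda_B^*$. The entries in $B$ remain positive for $t$ near zero.

(ii) Suppose that $d+R(z,\lambda)\le\delta\le\delta_*$, and write $R=R(z,\lambda)$. Take $z^+=z$, $\lambda^+=\lambda$ and $y^+=\max(-g(z),0)$. The errors in (7a) and (7b) are at most $R$, and $\lambda^Ty^+\le R(|\lambda|_1+m\Gamma)$. Since $\Delta z=0$, inequality (14) gives $|\lambda|_1\le20\Gamma^2$ with no prior bound on $\lambda$. We may then take $\gamma\lesssim R$, and (16) gives

$$s\lesssim\delta,\qquad\omega\lesssim\delta^{2/3}.\tag{21}$$

Lemma 4.1 now applies. It gives $\nu\lesssim d^2+R$ and, after absorbing small multiples of $d$, the bound $d\lesssim R^{2/3}$. This proves (ii) when $c$ in (4) is large enough.

(iii) By (21), the starting point has accuracy $\varepsilon_0=\delta^{2/3}$, and $\mu_0\le\varepsilon_0^{3/2}$. Define $\varepsilon_{k+1}=C\varepsilon_k^\tau$. With $C_1=C^{1/(\tau-1)}$ and $\delta$ small,

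$$\varepsilon_k\le C_1\varepsilon_k=(C_1\varepsilon_0)^{\tau^k}\le\delta^{3\tau^k/5}.$$

Induction with Lemma 4.2 shows that the $k$th iterate exists and has accuracy $\varepsilon_k$, and that $\mu_k\le\varepsilon_k^{3/2}$.

By (11) and (12), $|f(z,\lambda)|\lesssim d+\omega+s^{2/3}$. Also $|\min(\lambda_i,-g_i(z))|\lesssim\sqrt s+d$. Consequently

$$|z^k-z^*|+R(z^k,\lambda^k)\lesssim\varepsilon_k^{1/2}\le\delta^{3\tau^k/10}.$$

The implied constant is at most $\delta^{-1/20}$ when $c$ is large, and (iii) follows. ∎

*Proof of Corollary 2.2.* A solution exists because $\mathcal C$ is compact and convex and has a Slater point. The components $z^+$ of solutions of (7) are the zeros of a maximal monotone operator, so they form a convex set. By Lemma 4.2, this set meets the ball $d^+\le C\varepsilon^\tau$ and misses the sphere $d^+=r_0$. It therefore lies inside that sphere, and any solution may be used.

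The map $F(w)=(f(z,\lambda),-g(z))$, where $w=(z,\lambda)$, is monotone on

$$\mathcal W=\{w\mid|z|\le2,\ 0\le\lambda\le20\Gamma^2e\}.$$

Let $L=\Gamma^{O(1)}$, $L\ge1$, be at least twice its Lipschitz constant. Call $w\in\mathcal W$ an *$\eta$-weak solution* if $F(w')^T(w'-w)\ge-\eta$ for all $w'\in\mathcal W$. These points form a convex set that contains $w^*=(z^*,\lambda^*)$. Taking $w'$ to be the projection of $w-F(w)/L$ onto $\mathcal W$ gives

$$\tfrac L2|w'-w|^2\le\eta.\tag{22}$$

Let $w$ be an $\eta$-weak solution, with $\eta$ at most a large fixed power of $\delta_*$. For $0\le t\le\frac12$, the point $w_t=w^*+t(w-w^*)$ is at distance at least $\frac12$ from the boundaries $|z|=2$ and $\lambda_i=20\Gamma^2$. Hence (22) gives $R(w_t)\lesssim\sqrt\eta$. Theorem 2.1(ii) and continuity in $t$ imply

$$|z-z^*|\le\delta_*^{-O(1)}\eta^{1/3}.\tag{23}$$

A bound of the same form holds for $R(w)$. Indeed, (23) controls the positive parts of the $g_i(z)$, while (22) controls $f$ and those $\min(\lambda_i,-g_i(z))$ with $g_i(z)<0$.

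Conversely, suppose that $|z|\le2$, $\lambda\ge0$, and $R(w)$ is small. The argument of (14), with $u=\bar z-z$ and margin $1/\Gamma$, gives $|\lambda|_1\le20\Gamma^2$. By monotonicity, $w$ is a $\Gamma^{O(1)}R(w)$-weak solution. Uniqueness of $z^*$ and the claim about starting points now follow from (23).

The ellipsoid method with accuracy certificates [19] finds an $\eta$-weak solution on $\mathcal W$ with $(n+m)^{O(1)}\log(\Gamma/\eta)$ evaluations of $F$. Take $\eta$ to be a large fixed power of $\delta_*$. The count of Newton steps follows from Theorem 2.1(iii), since $\log(1/\delta_*)\ge4$. ∎

## 5. Sharpness of the Order and the Radius.

Both examples in this section use $\mu_k\equiv0$. The first shows that dependent constraints can waste every second Newton step, for an open set of linear terms.

**Theorem 5.1.** *There is a problem (3) with polynomial data and $n=m=2$, satisfying Assumptions 1 and 2, with the following property. For every $q$ in an open set, the algorithm has runs that start arbitrarily near a primal-dual solution and converge with R-order exactly $\sqrt2$.*

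*Proof.* Write $z=(x,t)$ and $a=2+x$. Take $q$ near $(0,1)$ and

$$\phi=-x^3/12,\qquad g_1=x^2-t,\qquad g_2=a\,g_1.$$

Condition (6) holds with $u=(0,1)$. There is a solution $(x^*,(x^*)^2)$, where $x^*$ is the root near zero of

$$h(x)=q_1+2q_2x-x^2/4.$$

The two constraint gradients are dependent exactly when $g_1=0$, so the constant rank condition fails at this solution.

Put $\ell=g_1+\nabla g_1^T\Delta z$. The linearized constraints are $\ell\le0$ and $a\ell+g_1\Delta x\le0$. In the basis $(1,0)$, $\nabla g_1$, equation (7a) reads

$$
\begin{aligned}
h(x)+\big(2(\lambda_1+a\lambda_2)-x/2\big)\Delta x+\lambda_2(\ell-g_1)+g_1\lambda_2^+&=0,\\
\lambda_1^++a\lambda_2^+&=q_2-\lambda_2\Delta x.
\end{aligned}
$$

Start near the solution with $x\ne x^*$, $g_1=0$ and $\lambda_1+a\lambda_2=q_2$. The only short step has $\ell=0$ and $\Delta x=-h(x)/h'(x)$. Choose the basic multiplier with $\lambda_2^+=0$. At the new point, $g_1=(\Delta x)^2>0$ and $h=-g_1/4$.

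At the next iteration, the first equation becomes

$$(2\lambda_1-x/2)\Delta x=g_1\big(\tfrac14-\lambda_2^+\big).$$

If $\Delta x>0$, the first constraint is inactive, so $\lambda_2^+=q_2/a>\frac14$, a contradiction. If $\Delta x<0$, the second is inactive, so $\lambda_2^+=0$, again a contradiction. Therefore $\Delta x=0$, $\ell=0$ and $\lambda_2^+=\frac14$.

The resulting point again has $g_1=0$ and $\lambda_1+a\lambda_2=q_2$. So $x$ makes one scalar Newton step for $h$ in every two iterations. Since $h''\ne0$, the R-order is exactly $\sqrt2$. ∎

When $\Gamma$, $1/\sigma$ and the reciprocal of the failure probability are polynomial in $n$, Theorem 2.1 gives the radius $2^{-O(n\log n)}$. Only the logarithm in this exponent could be removed.

**Theorem 5.2.** *For each $n\ge3$ there are a nonconvex quadratic program satisfying Assumptions 1 and 2 with $\Gamma=O(n^2)$, and a distribution of $q$ with $|q|\le\Gamma$ and density at most $5^n$, such that the following holds. With probability at least $1/(8(n+1))$, the unit ball contains two distinct solutions at distance at most $2^{2-n}$.*

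The algorithm started at one of these solutions stays there, so the radius of convergence at the other is at most $2^{2-n}$.

*Proof.* Put $k=n-1$ and $z=(z_0,\dots,z_k)$. Let $a_0=0$, and $a_j=4^{-j}/2$ for $j\ge1$. Take $\phi=-z_0^2/4$ and the $2k$ linear constraints

$$z_j\ge\tfrac12|z_{j-1}-a_{j-1}|,\qquad j=1,\dots,k.\tag{24}$$

Condition (6) holds with $u=(0,1,\dots,1)/\sqrt n$. Choose the $q_j$ independently and uniformly, with $|q_0|\le k+2$, and $|q_j-(k-j+1)|\le0.1$ for $j\ge1$.

For $|x|\le\frac12$, define $z(x)$ by $z_0=x$ and equality in (24). Then $0\le z_j(x)\le4^{-j}$ for $j\ge1$, so $|z(x)|\le1$. The function $z_j(x)$ has slopes $\pm2^{-j}$ and breakpoints at multiples of $2^{-j}$.

The point $z(x)$ minimizes $\sum_{j\ge1}q_jz_j$ subject to (24) and $z_0=x$. To verify this, let $\zeta_j\in\{\pm1\}$ be a sign of $z_{j-1}-a_{j-1}$. The multipliers of the corresponding active constraints must satisfy

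$$\pi_k=q_k,\qquad\pi_j=q_j+\tfrac12\zeta_{j+1}\pi_{j+1}.$$

Backward induction gives $0<\pi_j\le2(k-j+1)$, so these multipliers certify optimality.

The optimal value $V(x)=\sum_{j\ge1}q_jz_j(x)$ is therefore convex, with $|V'|\le k+1$. For $|x|<\frac12$, the point $z(x)$ solves (1) whenever

$$-q_0\in\partial V(x)-x/2.$$

Let $\eta=2^{-k}$, and let $x_1<x_2<\cdots$ be the $2^{k-1}$ odd multiples of $\eta$ in $(-\frac12,\frac12)$. At each $x_i$, the slope of $V$ jumps by $2\eta q_k\ge1.8\eta$. On $(x_i,x_i+\eta)$, the function $V'(x)-x/2$ sweeps an interval $I_i$ of length $\eta/2$. This interval is contained in $\partial V(x_i)-x_i/2$. If $-q_0\in I_i$, there are thus two distinct solutions within distance $2\eta$.

Successive intervals $I_i$ are shifted upward by at least $0.8\eta$, so they are disjoint. They lie in $[-k-2,k+2]$ and have total length $\frac14$, which gives the stated probability. ∎

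## 6. Conclusions.

For any fixed constraint system satisfying Assumptions 1 and 2, and for most linear terms, the unmodified Newton method converges superlinearly from a neighborhood whose size does not depend on how nearly dependent the constraints are. Dependence can still lower the order from $2$ to $\sqrt2$. The inequalities (9) take the place of a constant rank condition. They hold for most $q$, and they control nearly active constraints as well as active ones.

Our bounds count evaluations and linearized subproblems, not the arithmetic spent inside a subproblem. For nonmonotone problems they are local. Both examples in Section 5 use nonconvex data, and we have not determined the best order or radius for the monotone case.
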